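# A Short Proof of Dobra's Theorem on Markov Bases for Decomposable Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dobra proved that the primitive data swaps associated with a clique tree of a decomposable graph connect any two contingency tables with the same clique marginals. We give a short, self-contained proof. One pass through the tree, with at most one swap per edge, assembles a record of the target table. That record is set aside and the pass is repeated. The argument needs no Gröbner bases, no lifting of moves from smaller models and no separate treatment of two-way tables. It also shows that $(r-1)(N-1)$ swaps suffice for $r$ cliques and $N\ge 1$ individuals, which is the best bound that depends only on $r$ and $N$.

**Keywords:** Clique trees; Contingency tables; Data swapping; Decomposable graphs; Markov bases.

## 1 Introduction

A table of counts summarizes a list of records, one for each individual, that give the values of several categorical variables. When only some marginals of the table are published, many other tables usually agree with the published figures. An agency that protects its respondents by data swapping (Dalenius and Reiss, 1982) needs to move among these tables, and so does an analyst who performs an exact conditional test. A set of moves that connects them, whatever the values of the marginals, is called a Markov basis (Diaconis and Sturmfels, 1998).

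Suppose that the fixed marginals correspond to the cliques of a decomposable graph. Dobra (2003) attached to each edge of a clique tree a family of swaps involving only two individuals, and proved that these swaps form a Markov basis. Geiger et al. (2006) also credit the thesis of Takken (1999), which we have not consulted, with showing that moves of degree two suffice.

The proofs known to us build the model from smaller models. Dobra quotes the case of two-way tables from Sturmfels (1996) and extends it to two cliques. He then shows that a terminal clique can be deleted from the tree, and proves two propositions on projecting moves to the smaller model and lifting them back without creating negative counts. Induction on the number of cliques finishes his proof. Hoşten and Sullivant (2002) and Dobra and Sullivant (2004) give gluing constructions for the wider class of reducible models, and the toric fiber product of Sullivant (2007) generalizes both. These constructions yield more than Dobra's theorem. As routes to that theorem, they again require lifting the bases of the pieces and proving that the lifted moves, together with certain moves of degree two, are sufficient.

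We keep the model fixed and reduce the number of individuals instead. Choose a record of the target table. Since the marginals agree, each of its restrictions to a clique occurs in some record of the current table. Swaps along the edges of the tree collect these pieces in a single record, which can then be removed from both tables.

The ingredients have precedents. Takemura and Hara (2007) make explicit the equivalence between primitive moves and exchanges of values between two records. Cancelling a common individual is a standard device, closely related to the distance reduction method of Takemura and Aoki (2005). The closest earlier work we know is Lemma 2 of Takemura and Hara (2010), where successive swaps assemble a prescribed segment of a trajectory of a Markov chain. This is our collecting step in the case where the graph is a path. They use it to study a different model, and they quote the Markov basis property from Dobra. Our contribution is to carry out this step on an arbitrary clique tree and to observe that, with cancellation, it proves the whole theorem.

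Section 2 defines the swaps. Section 3 recalls the one property of clique trees that we need, proves the theorem and shows that the resulting bound on the number of swaps can be attained. Section 4 illustrates the construction, and Section 5 concludes.

## 2 Record Swapping and Markov Bases

Let $K=\{1,\ldots,k\}$ index the variables, and let variable $v$ have a finite nonempty set of categories $\mathcal I_v$. A *cell* is an element of $\mathcal I=\mathcal I_1\times\cdots\times\mathcal I_k$. We write $a_D$ for the restriction of a cell $a$ to $D\subseteq K$, and say that $a$ and $b$ *agree on* $D$ if $a_D=b_D$.

A *table* is an array $\mathbf x=\{x(a)\}_{a\in\mathcal I}$ of nonnegative integers, and its *total* is the sum of its entries. The cell $a$ is *occupied* in $\mathbf x$ if $x(a)>0$. The table with one individual, placed in cell $a$, is denoted by $\boldsymbol\delta_a$. The $D$-*marginal* of any integer array $\mathbf x$ is given by

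$$x_D(i)=\sum_{a\,:\,a_D=i}x(a).$$

Given sets $D_1,\ldots,D_r\subseteq K$, let $\mathbf T^{(\mathbf n)}$ be the set of tables whose marginals on $D_1,\ldots,D_r$ equal those of the table $\mathbf n$.

**Definition 1.** *A move is an integer array $\mathbf f$ with $\mathbf f_{D_j}=\mathbf 0$ for every $j$. For a set of moves $\mathcal F$, an $\mathcal F$-path of length $m$ is a sequence of $m+1$ tables whose successive differences belong to $\mathcal F$. The set $\mathcal F$ is a Markov basis if, for every table $\mathbf n$, any two tables in $\mathbf T^{(\mathbf n)}$ are joined by an $\mathcal F$-path.*

**Definition 2.** *Let $V\cup W=K$, and let $a$ and $b$ be cells that agree on $V\cap W$. Denote by $a*b$ the cell that agrees with $a$ on $V$ and with $b$ on $W$. The $(V,W)$-swap of $a$ and $b$ is the array*

$$\mathbf f=\boldsymbol\delta_{a*b}+\boldsymbol\delta_{b*a}-\boldsymbol\delta_a-\boldsymbol\delta_b .$$

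*The set of nonzero $(V,W)$-swaps is denoted by $\mathcal F(V,W)$.*

Group the coordinates according to $V\setminus W$, $V\cap W$ and $W\setminus V$, so that $a=(u,s,w)$ and $b=(u',s,w')$. Then

$$\mathbf f=\boldsymbol\delta_{(u,s,w')}+\boldsymbol\delta_{(u',s,w)}-\boldsymbol\delta_{(u,s,w)}-\boldsymbol\delta_{(u',s,w')}. \tag{1}$$

If $u=u'$ or $w=w'$, then $\mathbf f=\mathbf 0$ and $a*b\in\{a,b\}$. Otherwise the four cells are distinct, and $\mathbf f$ is the *primitive move* on rows $u,u'$ and columns $w,w'$ of the two-way slice indexed by $s$. Thus $\mathcal F(V,W)$ is exactly the set of moves that Dobra (2003) denotes by this symbol.

**Lemma 1.** *The $(V,W)$-swap $\mathbf f$ of $a$ and $b$ satisfies $\mathbf f_D=\mathbf 0$ whenever $D\subseteq V$ or $D\subseteq W$. If $a$ and $b$ are occupied in a table $\mathbf x$, then $\mathbf x+\mathbf f$ is a table in which $a*b$ is occupied.*

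*Proof.* The terms of Eq. 1 cancel in pairs when the cells are restricted to $D$. If $\mathbf f=\mathbf 0$, the second claim holds because $a*b\in\{a,b\}$. Otherwise $\mathbf f$ takes one individual from each of two distinct occupied cells and puts them in $a*b$ and $b*a$. ■

## 3 Decomposable Graphical Models

Let $\mathcal G$ be a decomposable (that is, chordal) graph on $K$, not necessarily connected. Let $D_1,\ldots,D_r$ be its cliques, meaning its maximal complete sets of vertices. Their union is $K$.

Consider a tree $\mathcal T$ whose nodes are these cliques. Deleting an edge $\{D,D'\}$ splits $\mathcal T$ into two subtrees. Let $V$ and $W$ be the unions of the cliques in the two subtrees, and call them the *sides* of the edge. In Dobra's terminology, $\mathcal T$ has the *Star Property* if, for every edge, $(V\setminus S,S,W\setminus S)$ is a decomposition of $\mathcal G$, where $S=D\cap D'$. This means that the three sets partition $K$ and that the complete set $S$, possibly empty, separates the other two. We use only their disjointness, which says that

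$$V\cap W=D\cap D'. \tag{2}$$

Every decomposable graph has such a tree, usually called a clique tree or junction tree (Blair and Peyton, 1993). We fix an arbitrary one.

Number the cliques in order of nondecreasing distance in $\mathcal T$ from some clique $D_1$. For $j\ge2$, the clique $D_j$ has a neighbor $D_{p(j)}$ with $p(j)<j$, and the pairs $\{D_{p(j)},D_j\}$ are the $r-1$ edges of $\mathcal T$. Let $V_j$ and $W_j$ be the sides of this edge that come from the subtrees containing $D_{p(j)}$ and $D_j$, respectively. The nodes $D_1,\ldots,D_{j-1}$ form a connected subtree that avoids this edge. Together with Eq. 2, this gives

$$D_1\cup\cdots\cup D_{j-1}\subseteq V_j,\qquad D_j\subseteq W_j,\qquad V_j\cap W_j=D_{p(j)}\cap D_j. \tag{3}$$

### 3.1 Markov Bases for Decomposable Models

Dobra's set of primitive moves for the tree $\mathcal T$ is

$$\mathcal F(\mathcal G)=\bigcup_{j=2}^r\mathcal F(V_j,W_j). \tag{4}$$

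For each $j$, every clique is contained in $V_j$ or in $W_j$. By Lemma 1, these arrays therefore preserve all the clique marginals.

**Theorem 1.** *Let $\mathcal G$ be a decomposable graph with cliques $D_1,\ldots,D_r$, and let $\mathcal T$ be any tree with the Star Property for $\mathcal G$. Then $\mathcal F(\mathcal G)$ is a Markov basis for the tables with fixed marginals on $D_1,\ldots,D_r$. Moreover, any two tables $\mathbf x$ and $\mathbf y$ with the same clique marginals and total $N\ge1$ are joined by an $\mathcal F(\mathcal G)$-path of length at most $(r-1)(N-1)$.*

*Proof.* Tables with the same marginals have the same total $N$, and we use induction on $N$. If $N\le1$, then $\mathbf x=\mathbf y$ because the cliques cover $K$.

Let $N\ge2$, and choose a cell $c$ that is occupied in $\mathbf y$. For every $j$ we have $y_{D_j}(c_{D_j})>0$, so

$$\text{every table in }\mathbf T^{(\mathbf y)}\text{ has an occupied cell that agrees with }c\text{ on }D_j. \tag{5}$$

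We construct tables $\mathbf x^1,\ldots,\mathbf x^r$ in $\mathbf T^{(\mathbf y)}$ such that $\mathbf x^j$ has an occupied cell that agrees with $c$ on $D_1\cup\cdots\cup D_j$. By Eq. 5 we can take $\mathbf x^1=\mathbf x$.

For $j\ge2$, let $a$ be an occupied cell of $\mathbf x^{j-1}$ that agrees with $c$ on $D_1\cup\cdots\cup D_{j-1}$. By Eq. 5, this table also has an occupied cell $b$ that agrees with $c$ on $D_j$. Both cells agree with $c$ on $D_{p(j)}\cap D_j=V_j\cap W_j$, so their $(V_j,W_j)$-swap is defined. Add it to $\mathbf x^{j-1}$ to obtain $\mathbf x^j$. By Lemma 1, $\mathbf x^j$ lies in $\mathbf T^{(\mathbf y)}$ and $a*b$ is occupied in it. By Eq. 3, $a*b$ agrees with $c$ on $D_1\cup\cdots\cup D_j$.

Omitting the zero swaps, we have a path of length at most $r-1$ from $\mathbf x$ to a table $\mathbf x^r$ in which $c$ itself is occupied. Now $\mathbf x^r-\boldsymbol\delta_c$ and $\mathbf y-\boldsymbol\delta_c$ are tables with the same clique marginals and total $N-1$. By induction, they are joined by a path of length at most $(r-1)(N-2)$. Adding $\boldsymbol\delta_c$ to each table on it gives the remainder of the path, from $\mathbf x^r$ to $\mathbf y$. ■

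This completes the proof of Dobra's theorem. The next result shows that the bound on the length cannot be lowered without further assumptions on the model.

**Proposition 1.** *Let $r\ge2$ and $N\ge1$. Let $\mathcal G$ have $r$ vertices and no edges, let each variable have the categories $1,\ldots,N$, and let $\mathcal T$ be any tree on the cliques. Then there are two tables with total $N$ and the same clique marginals that are not joined by any $\mathcal F(\mathcal G)$-path of length less than $(r-1)(N-1)$.*

*Proof.* The cliques are single vertices, so every tree has the Star Property. Label the variables so that $D_j=\{j\}$, and consider the tables whose one-way marginal counts all equal one. In such a table, for each $j\ge2$, the occupied cells $a$ define a permutation $\pi_j:a_{p(j)}\mapsto a_j$ of $\{1,\ldots,N\}$. Every choice of $\pi_2,\ldots,\pi_r$ occurs: for each $t=1,\ldots,N$, put one individual in the cell defined by $a_1=t$ and $a_j=\pi_j(a_{p(j)})$ for $j\ge2$.

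A step that uses a move in $\mathcal F(V_j,W_j)$ composes $\pi_j$ with a transposition, and so changes its number of cycles by one. It leaves $\pi_l$ unchanged for $l\ne j$, since $\{p(l),l\}$ is contained in $V_j$ or in $W_j$. A path from the table in which every $\pi_j$ is the identity to one in which every $\pi_j$ is an $N$-cycle therefore needs at least $N-1$ steps for each of the $r-1$ edges. ■

## 4 Example

We carry out one pass of the construction on the Czech autoworkers data of Edwards and Havránek (1985), with the marginals used by Dobra. There are six binary variables $\mathsf A,\ldots,\mathsf F$, and the clique tree is the path

$$D_1=\mathsf{BF},\qquad D_2=\mathsf{ABCE},\qquad D_3=\mathsf{ADE}.$$

We write a cell as a word of length six. The letter 1 stands for the first category ("no", "$<140$", "$<3$" or "neg") and the letter 2 for the second.

The cell $c=211222$ is empty in the data. Its three marginal counts are positive, which is all that Eq. 5 requires. We start from the cell $111112$, which has count 5 and agrees with $c$ on $D_1$. As the cells $b$ we use $211121$ and $221221$, which have counts 32 and 57.

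| $j$ | $V_j$ | $W_j$ | $a$ | $b$ | $a*b$ | $b*a$ |
|---|---|---|---|---|---|---|
| 2 | $\mathsf{BF}$ | $\mathsf{ABCDE}$ | 111112 | 211121 | 211122 | 111111 |
| 3 | $\mathsf{ABCEF}$ | $\mathsf{ADE}$ | 211122 | 221221 | **211222** | 221121 |

Table 1: Two swaps that place an individual in the cell 211222.

In the first swap, two workers who agree on $\mathsf B$ exchange their values of $\mathsf F$. In the second, two workers who agree on $\mathsf A$ and $\mathsf E$ exchange their values of $\mathsf D$. The cell $c$ is now occupied, and the three marginals are unchanged.

## 5 Conclusions

Dobra's theorem follows from one observation: if all the clique marginal counts at a cell are positive, then at most $r-1$ swaps make that cell occupied. Decomposability enters only through Eq. 2, and the classical result for two-way tables is included as the case of two variables with no edge between them.

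The proof constructs a path between any two tables with the same clique marginals, and the bound on its length does not involve the numbers of categories. This bound concerns distances between tables. It does not give an upper bound on the mixing time of a Markov chain that chooses its swaps at random.

## References

Blair, J. R. S. and Peyton, B. (1993). "An Introduction to Chordal Graphs and Clique Trees." In *Graph Theory and Sparse Matrix Computation*, IMA Vol. 56, 1–29. Springer-Verlag, New York.

Dalenius, T. and Reiss, S. P. (1982). "Data-swapping: a Technique for Disclosure Control." *Journal of Statistical Planning and Inference*, 6, 73–85.

Diaconis, P. and Sturmfels, B. (1998). "Algebraic Algorithms for Sampling from Conditional Distributions." *The Annals of Statistics*, 26, 363–397.

Dobra, A. (2003). "Markov Bases for Decomposable Graphical Models." *Bernoulli*, 9, 1093–1108. Our account follows the manuscript dated February 13, 2002, in which the main result is Theorem 1.

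Dobra, A. and Sullivant, S. (2004). "A Divide-and-Conquer Algorithm for Generating Markov Bases of Multi-way Tables." *Computational Statistics*, 19, 347–366.

Edwards, D. and Havránek, T. (1985). "A Fast Procedure for Model Search in Multidimensional Contingency Tables." *Biometrika*, 72, 339–351.

Geiger, D., Meek, C., and Sturmfels, B. (2006). "On the Toric Algebra of Graphical Models." *The Annals of Statistics*, 34, 1463–1492.

Hoşten, S. and Sullivant, S. (2002). "Gröbner Bases and Polyhedral Geometry of Reducible and Cyclic Models." *Journal of Combinatorial Theory, Series A*, 100, 277–301.

Sturmfels, B. (1996). *Gröbner Bases and Convex Polytopes*. University Lecture Series, Vol. 8. American Mathematical Society, Providence, RI.

Sullivant, S. (2007). "Toric Fiber Products." *Journal of Algebra*, 316, 560–577.

Takemura, A. and Aoki, S. (2005). "Distance-reducing Markov Bases for Sampling from a Discrete Sample Space." *Bernoulli*, 11, 793–813.

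Takemura, A. and Hara, H. (2007). "Conditions for Swappability of Records in a Microdata Set When Some Marginals Are Fixed." *Computational Statistics*, 22, 173–185. arXiv:math/0603603.

Takemura, A. and Hara, H. (2010). "Markov Chain Monte Carlo Test of Toric Homogeneous Markov Chains." arXiv:1004.3599.

Takken, A. (1999). *Monte Carlo Goodness-of-Fit Tests for Discrete Data*. Ph.D. thesis, Stanford University.
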